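\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
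\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Non-uniqueness of invariant measures for SCBF]{Non-uniqueness of invariant measures for stochastic convective Brinkman--Forchheimer equations with one-sided L\'evy noise and its application to Kolmogorov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stochastic convective Brinkman--Forchheimer equations
\[
\dd\bu+[-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\alpha\bu+\beta|\bu|^{r-1}\bu+\nabla p]\,\dd t=\int_Z \mathrm G(z)\,\widetilde\Pi(\dd t,\dd z),\qquad\nabla\cdot\bu=0,
\]
on the $d$-dimensional torus. The invariant measure is known to be unique, whatever the additive noise, if $r>3$ and $\alpha$ exceeds a number $\varrho$ of order $\mu^{-(r-1)/(r-3)}\beta^{-2/(r-3)}$, or if $r=3$ and $2\beta\mu\ge1$. We prove converse statements, with a constant $c>0$ depending only on $r$. If $r>3$, $d\in\{2,3\}$ and $\alpha+\mu\le c\varrho$, then one compensated Poisson process, acting along a suitable smooth shear flow, produces at least $\max\{2,c\sqrt{\varrho/\mu}\}$ ergodic invariant measures. If $r=3$, $d=2$ and $\beta\mu\le c$, then for every $\alpha>0$ a suitable noise of this kind produces arbitrarily many. In the first regime we also find, up to a constant factor, the discount $\kappa$ needed for H\"older regularity in the Kolmogorov equation. Resolvents of bounded Lipschitz functions are $\gamma$-H\"older for $\kappa>\gamma\varrho$, and for our noise this fails for $\kappa<c\gamma\varrho$. The proof uses the anisotropy of the absorption term near a uniform flow to construct a region that no sequence of jumps can leave.
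\end{abstract}

\maketitle

\section{Introduction}

The stochastic convective Brinkman--Forchheimer (SCBF) equations model a randomly stirred fluid in a porous medium. On $\mathbb T^d=\R^d/\ZZ^d$, $d\in\{2,3\}$, and with additive jump noise, they read
\begin{equation}\label{scbf}
\left\{\begin{aligned}
\dd\bu+[-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\alpha\bu+\beta|\bu|^{r-1}\bu+\nabla p]\,\dd t&=\int_Z \mathrm G(z)\,\widetilde\Pi(\dd t,\dd z),\\
\nabla\cdot\bu&=0.
\end{aligned}\right.
\end{equation}
Here $\mu,\alpha,\beta>0$ are the Brinkman, Darcy and Forchheimer coefficients, $r\ge3$, and $\widetilde\Pi$ is a compensated Poisson random measure with intensity $\dd t\,\lambda(\dd z)$. The velocity need not have zero mean.

The absorption term gives these equations a property that the Navier--Stokes equations lack: there is a condition for unique ergodicity that does not involve the noise. It is
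\begin{equation}\label{cond}
r>3\ \text{ and }\ \alpha>\varrho:=\frac{r-3}{2\mu(r-1)}\left[\frac{4}{\beta\mu(r-1)}\right]^{\frac2{r-3}},
\qquad\text{or}\qquad r=3\ \text{ and }\ 2\beta\mu\ge1 .
\end{equation}
This condition comes from Young's inequality applied to the least favourable velocity field. A centred noise with independent increments has no evident reason to keep the solution near such a field, so one may hope to remove \eqref{cond}. We show that it can be improved by at most a constant factor, when $r>3$ and $\varrho/\mu$ is large, and also when $r=3$ and $d=2$.

\subsection{Literature survey}
Well-posedness and long-time behaviour for the SCBF equations with jumps were studied by Mohan \cite{M}. Gautam and Mohan \cite{GM} developed the associated Kolmogorov theory on the torus. Under \eqref{cond} they obtain a pathwise contraction and a unique invariant measure \cite[Proposition 4.1, Theorem 4.2]{GM}. They also obtain a noise-independent bound on the derivative of the flow \cite[Lemma 3.5]{GM}. That bound gives the gradient estimate for the resolvent which replaces exponential moments in their proof of essential $m$-dissipativity \cite[Theorem 5.2]{GM}.

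Hairer and Mattingly \cite{HM} suggested that instability may produce several invariant measures for degenerately forced Navier--Stokes equations. Finite-dimensional examples of this phenomenon are given in \cite{CZH,BBP}. The work closest to ours is that of Liu, Liu and Shi \cite{LLS}, who also describe an earlier result of Hairer and Stacy on Galerkin truncations. They prove non-uniqueness for the two-dimensional Navier--Stokes equations ($\alpha=\beta=0$) at small viscosity, with Gaussian noise on one Fourier shell of radius $k>1$. Their argument uses the quadratic form $\|\nabla\bu\|^2-k^2\|\bu\|^2$, which is classical in the deterministic theory \cite{Ma,TS}. The set where this form is negative is forward invariant, and on it the low modes control the perturbation.

We start from the same form. We also use the instability of Kolmogorov flow \cite{MS} and the averaging of a logarithm familiar from stochastic persistence \cite{Be,LLS}. We know of no earlier example of non-uniqueness for \eqref{scbf} with $\beta>0$ and $r\ge3$.

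\subsection{Difficulties and approaches}
For $\beta>0$ the exact structure used in \cite{LLS} is lost. The absorption term moves energy off the forced shell, and its contribution to the quadratic form has no sign. It is not a uniformly small perturbation for small $\beta$ either. Almost surely the noise has bursts during which $\beta|\bu|^{r-1}$ exceeds any given multiple of the viscous rate for any given length of time. We deal with this in three ways.

First, each jump is a large uniform flow in the direction $e_1$ plus a much weaker shear. The derivative of $\by\mapsto|\by|^{r-1}\by$ at $ae_1$ is $|a|^{r-1}\operatorname{diag}(r,1)$. The unstable long wave of the shear points along $e_2$, so it is among the least damped modes during a burst.

Second, all jumps have the same sign. They cannot cancel the uniform flow and leave a large shear behind. Hence the linearization of the absorption term at a uniform flow stays accurate along every path.

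Third, we replace the quadratic form by a non-quadratic functional $F$, defined in \eqref{F}. It ignores the shear created by the absorption term, up to a threshold that grows with the mean flow. It also gives the higher harmonics of the long wave a weight that vanishes with their size. We prove that $F$ stays positive for every sequence of jumps, and that small perturbations are strongly amplified during intervals without jumps.

\subsection{Novelties and advantages}
The main result is Theorem \ref{main}. It has the following consequences, where $c>0$ depends only on $r$.
\begin{enumerate}
\item \textbf{The Darcy threshold has the right order.} Let $r>3$, $d\in\{2,3\}$ and $\alpha+\mu\le c\varrho$. For a suitable noise there are at least $\max\{2,c\sqrt{\varrho/\mu}\}$ ergodic invariant measures.
\item \textbf{A lower bound on $\beta\mu$ is necessary.} Let $r=3$, $d=2$ and $\beta\mu\le c$. For every $\alpha>0$, a suitable noise gives arbitrarily many ergodic invariant measures.
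\item \textbf{The Kolmogorov equation loses regularity.} In case (1) there is a smooth cylindrical function whose resolvent is not $\gamma$-H\"older for any discount $\kappa<c\gamma\varrho$, where $0<\gamma\le1$. It is $\gamma$-H\"older for $\kappa>\gamma\varrho$. In case (2) no discount gives H\"older continuity for all noises.
\item \textbf{The noise need not lie on one shell.} One Poisson process suffices, but the jumps may also carry small random shear components with infinitely many wave numbers.
\end{enumerate}
Our noises are degenerate and have no Gaussian part. They satisfy all the assumptions that \cite{GM} makes on the noise. We do not treat $r=d=3$, or the range $\alpha\le\varrho<\mu/c$. We do not claim that essential $m$-dissipativity itself fails.

\subsection{Organization of the article}
Section \ref{s2} fixes the notation. Section \ref{s3} defines the noise and rescales the equation. Section \ref{s4} constructs the invariant region. Section \ref{s5} proves the main theorem and its consequences.

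\section{Mathematical framework}\label{s2}

\subsection{Function spaces}
Let $\HH$ and $\VV$ be the spaces of divergence-free periodic fields in $L^2$ and $H^1$, and let $\mathscr P$ be the Leray projection. Put
\[
\A=-\mathscr P\Delta,\quad \B(\bu,\bv)=\mathscr P(\bu\cdot\nabla)\bv,\quad\B(\bu)=\B(\bu,\bu),\quad\mathfrak C(\bu)=\mathscr P(|\bu|^{r-1}\bu).
\]
We use the same symbols on the tori
\[
\mathcal O_\ell=(\R/2\pi\ell^{-1}\ZZ)\times(\R/2\pi\ZZ),\qquad \tfrac35\le\ell\le\tfrac7{10}.
\]
Lebesgue measure is always normalized to have mass one. The norms of $L^2,H^1,H^2$ are $\|\cdot\|,\|\cdot\|_1,\|\cdot\|_2$, and $\bu^\circ$ is $\bu$ minus its mean. All constants are uniform in $\ell$. The trace theorem on $\mathcal O_\ell$ gives
\begin{equation}\label{trace}
\sup_{x_2}\|f(\cdot,x_2)\|_{L^q}\le C_q\|f\|_1,\qquad q<\infty.
\end{equation}

\subsection{Bilinear operator}
On $\mathcal O_\ell$ let $J=\A-\mathrm I$. The two-dimensional Euler equations conserve momentum, energy and enstrophy, so
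\begin{equation}\label{euler}
(\B(\bu),J\bu^\circ)=0,\qquad\bu\in \mathrm D(\A).
\end{equation}
If one of $\bu,\bv,\bw$ contains only the $x_1$-frequencies $0,\pm\ell$, then
\begin{equation}\label{tri}
|(\B(\bu,\bv),\bw)|\le C\|\bu\|_1\|\bv\|_1\|\bw\|.
\end{equation}
Indeed, for that factor the supremum in $x_1$ is controlled by the $L^2$ norm in $x_1$. So the integral in $x_1$ is at most a constant times the product of the $L^2_{x_1}$ norms of $\bu,\nabla\bv,\bw$. Now apply \eqref{trace} to $\bu$ and the Cauchy--Schwarz inequality in $x_2$.

\subsection{Nonlinear operator}
For $r\ge3$ the map $g(y)=|y|^{r-1}y$ on $\R^2$ is $C^2$, and
\begin{equation}\label{g}
|g''(y)|\le C|y|^{r-2},\qquad |g''(y)-g''(\tilde y)|\le C(|y|+|\tilde y|)^{r-3}|y-\tilde y|.
\end{equation}
Moreover $g'(ae_1)=|a|^{r-1}M$ with $M=\operatorname{diag}(r,1)$. A divergence-free Fourier mode with wave vector $\xi\ne0$ is parallel to $(-\xi_2,\xi_1)$. Hence $\mathscr PM$ multiplies it by
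\begin{equation}\label{symbol}
1+(r-1)\xi_2^2/|\xi|^2 .
\end{equation}

\section{The SCBF system perturbed by one-sided jumps}\label{s3}

Throughout, either $d=2$ and $r\ge3$, or $d=3$ and $r>3$.

\subsection{Stochastic setting}
For a positive integer $n$ put
\begin{equation}\label{delta}
k=2\pi n,\qquad\delta=\big(\beta\mu^{r-2}k^{r-3}\big)^{\frac1{r-1}}.
\end{equation}
Let $S\ge4$. We shall fix $S$, depending only on $r$, in Proposition \ref{persist}.

\begin{hypothesis}\label{noise}
The intensity has total mass $\lambda(Z)=\mu k^2$, and
\[
\mathrm G(z)(x)=\mu k\big[\delta^{-1}+S\cos(kx_2)+\delta^2\phi_z(kx_2)\big]e_1 .
\]
Here $z\mapsto\phi_z$ is a measurable family of even $2\pi$-periodic functions with mean zero and $\|\phi_z\|_1\le1$.
\end{hypothesis}

If $\phi_z=0$, the noise is one compensated Poisson process times a trigonometric polynomial. In every case $\int_Z\|\mathrm G(z)\|_1^q\lambda(\dd z)<\infty$ for all $q\ge1$.

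\subsection{Well-posedness}
Since $\lambda$ is finite, a solution of \eqref{scbf} jumps by $\mathrm G(z)$ at the atoms of $\Pi$. Between jumps it solves the deterministic equation with force $-\int_Z\mathrm G\,\dd\lambda$.

For $r>3$ and $\by\in\HH$ there is a pathwise unique solution $\bY(t,\by)$ with c\`adl\`ag paths in $\HH$, locally in $L^2_t\VV\cap L^{r+1}_{t,x}$, which satisfies the energy equality \cite[Theorem 3.4]{GM}. It obeys
\begin{equation}\label{lip}
\|\bY(t,\by)-\bY(t,\tilde\by)\|\le e^{(\varrho-\alpha)t}\|\by-\tilde\by\|
\end{equation}
for every $\alpha>0$. This is the estimate behind \cite[Proposition 4.1]{GM}. It follows from the energy identity for the difference, using $(g(y)-g(\tilde y))\cdot(y-\tilde y)\ge\frac12|y|^{r-1}|y-\tilde y|^2$ and $\frac{|y|^2}{2\mu}\le\frac\beta4|y|^{r-1}+\varrho$. For $d=2$ and $r=3$, existence, uniqueness and continuous dependence hold for all coefficients, by Ladyzhenskaya's inequality and the monotonicity of $\mathfrak C$.

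Thus $\mathtt P_tf(\by)=\mathbb Ef(\bY(t,\by))$ is a Feller semigroup. The energy equality gives
\begin{equation}\label{energy}
2\min\{\mu,\alpha\}\,\mathbb E\int_0^T\|\bY(t,\by)\|_1^2\,\dd t\le\|\by\|^2+T\int_Z\|\mathrm G\|^2\dd\lambda.
\end{equation}
The Kolmogorov equation $\kappa\varphi-\mathcal N\varphi=f$, where $\mathcal N$ is the generator and $\kappa>0$, is solved by the resolvent
\[
\mathcal R_\kappa f=\int_0^\infty e^{-\kappa t}\mathtt P_tf\,\dd t .
\]

In two dimensions, data in $\VV$ give solutions in $C_t\VV\cap L^2_t\mathrm D(\A)\cap H^1_t\HH$ between jumps. To see this, test the Galerkin equations with $\A\bu$ and use $(\B(\bu),\A\bu)=0$, $(\mathfrak C(\bu),\A\bu)\ge0$ and $\VV\subset L^{2r}$. This regularity justifies the computations below.

\subsection{Rescaling}
Let $m$ be an integer with $\ell=m/n\in[\frac35,\frac7{10}]$. Let $\HH_m\subset\HH$ consist of the planar fields $(u_1,u_2)(x_1,x_2)$ with periods $1/m$ in $x_1$ and $1/n$ in $x_2$ such that
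\begin{equation}\label{sym}
\bu\big(x_1+\tfrac1{2m},-x_2\big)=(u_1,-u_2)(x_1,x_2).
\end{equation}
If $d=3$, planar means independent of $x_3$ with zero third component. This closed subspace contains every $\mathrm G(z)$, so it is invariant by uniqueness.

For a solution in $\HH_m$, write $\bY(t,x)=\mu k\,\bu(\mu k^2t,kx)$. Then $\bu$ lives on $\mathcal O_\ell$. It jumps at rate one, by $(\delta^{-1}+S\cos x_2+\delta^2\phi_z)e_1$. Between jumps,
\begin{equation}\label{resc}
\partial_t\bu+(\A+\alpha_0)\bu+\B(\bu)+\delta^{-1}\mathscr Pg(\delta\bu)=-(\delta^{-1}+S\cos x_2+\delta^2\bar\phi)e_1 ,
\end{equation}
where $\alpha_0=\alpha/(\mu k^2)$ and $\bar\phi$ is the $\lambda$-average of $\phi_z$. We assume $\alpha_0\le1$ and $\delta\le1$.

By incompressibility and \eqref{sym}, the $x_1$-average $\bar\bu$ of $\bu$ is parallel to $e_1$ and even in $x_2$. Therefore
\begin{equation}\label{dec}
\bu=\underbrace{\delta^{-1}a\,e_1+\sigma\cos x_2\,e_1+\bs}_{\bar\bu}+\underbrace{\bv+\bh}_{\bw},\qquad a,\sigma\in\R .
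\end{equation}
Here $\bs$ has wave vectors $(0,j)$ with $|j|\ge2$, the field $\bv$ has $x_1$-frequencies $\pm\ell$, and $\bh$ has $x_1$-frequencies $\pm2\ell,\pm3\ell,\dots$. For $j\in\ZZ$ let $\bv_j$ be the part of $\bv$ with wave vectors $\pm(\ell,j)$. The long wave is $\bv_0$. Set
\begin{gather*}
X=\|\bv_0\|^2,\qquad N=-(J\bv,\bv)=(1-\ell^2)X-\sum_{j\ne0}(\ell^2+j^2-1)\|\bv_j\|^2,\\
E_h=(J\bh,\bh),\qquad E_s=(J\bs,\bs),\qquad b=a+12,\qquad\nu=|a|^{r-1},\qquad\omega=b^{r-1}.
\end{gather*}
Since $2\ell\ge\frac65$, the quantities $E_h,E_s$ are comparable to $\|\bh\|_1^2,\|\bs\|_1^2$. We shall always have $a\ge-2$, so that
\begin{equation}\label{omega}
b\ge10,\qquad \nu\le\omega,\qquad b^2\le\omega\le C(1+\nu).
\end{equation}
The dissipation is measured by
\[
D_v=\|\bv\|_2^2+\omega\|\bv\|_1^2,\qquad D_h=\|\bh\|_2^2+\omega\|\bh\|_1^2 .
\]

\medskip\noindent\textbf{Convention on constants.} The positive constants $c,C,c_i,C_i$ depend only on $r$. Constants implied by $\lesssim$ and $O(\cdot)$ may also depend on $S$. ``For small $\delta$'' means for $\delta\le\delta_0(r,S)$.

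\section{An invariant region}\label{s4}

Let $\theta\in(0,\frac12]$ and $L=C_1S^2$ with $C_1\ge6$. The constants $\theta$ and $C_1$ depend only on $r$, and are chosen independently of each other in Propositions \ref{diff} and \ref{inv}. Define
\begin{equation}\label{F}
E=E_h+(E_s-\delta b^2)_+,\qquad
\Phi(E)=\begin{cases}E^2/(2\theta),&E\le\theta,\\ E-\theta/2,&E\ge\theta,\end{cases}
\qquad F=N-\Phi(E).
\end{equation}
Let $\K$ be the set of $\bu\in\VV$ of the form \eqref{dec} such that
\begin{equation}\label{K}
a>-2,\qquad\|\bu^\circ\|<Sb,\qquad\|\bw\|<L,\qquad F>0 .
\end{equation}
Let $\overline\K$ be defined by the corresponding non-strict inequalities.

\subsection{Estimates in the region}

\begin{lemma}\label{apriori}
On $\overline\K$ we have $0\le F\le N\le X\le L^2$ and
\[
\|\bv\|_1^2\le CX,\quad E\le\sqrt{2\theta X}+2X\le3L^2,\quad\|\bw\|_1^2\le C(X+\sqrt X),\quad\|\bar\bu^\circ\|_1\le CSb,
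\]
with $C$ independent of $\theta$ and $C_1$. In particular $\|\bw\|_1\lesssim1$ and $\|\bw\|_1^2\lesssim\|\bv\|$.
\end{lemma}

\begin{proof}
We have $0\le\Phi(E)\le N\le X$. The inequality $N\ge0$ gives the bound on $\bv$. If $E\le\theta$ then $E^2\le2\theta X$, and otherwise $E\le2\Phi(E)\le2X$. This bounds $E$, hence $\bh$ and $\bw$. Finally, $|\sigma|\le\sqrt2Sb$, $X\le S^2b^2$ and $E_s\le E+\delta b^2$, which give the last bound.
\end{proof}

Define the remainder $R$ of the absorption term by
\begin{equation}\label{R}
\delta^{-1}g(\delta\bu)=\delta^{-1}\nu a\,e_1+\nu M\bu^\circ+R .
\end{equation}
Superscripts $(0)$ and $(1)$ denote the parts with $x_1$-frequency $0$ and $\pm\ell$ respectively.

\begin{lemma}\label{rem}
On $\overline\K$ we have
\[
\|R\|+\|R^{(0)}\|_1\lesssim\delta b^r,\qquad\|R^{(1)}\|_1\lesssim\delta\omega\|\bv\|_1,\qquad|(R,\bw)|\lesssim\delta\omega .
\]
If also $\bu\in\mathrm D(\A)$, then $|(R,J\bh)|\lesssim\delta(D_v+D_h)$.
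\end{lemma}

\begin{proof}
Put $y=\delta\bar\bu$. Since $\bar\bu$ depends on one variable, $\|\bar\bu^\circ\|_{L^\infty}\le C\|\bar\bu^\circ\|_1\lesssim b$, and so $|y|\lesssim b$. Write $R=R_1+R_2+R_3$, where
\begin{align*}
R_1&=\delta^{-1}[g(y)-g(ae_1)]-g'(ae_1)\bar\bu^\circ,\\
R_2&=[g'(y)-g'(ae_1)]\bw,\\
R_3&=\delta^{-1}[g(y+\delta\bw)-g(y)]-g'(y)\bw .
\end{align*}
The term $R_1$ is independent of $x_1$. By \eqref{g}, $\|R_1\|_1\lesssim\delta b^{r-2}\|\bar\bu^\circ\|_{L^\infty}\|\bar\bu^\circ\|_1\lesssim\delta b^r$.

The matrix in $R_2$ depends only on $x_2$ and has $H^1$ norm $O(\delta\omega)$. Multiplication by it preserves $x_1$-frequencies and, by \eqref{trace}, has norm $O(\delta\omega)$ on $H^1(\mathcal O_\ell)$. Thus $R_1$ and $R_2$ satisfy all the stated bounds.

For the last term, $|R_3|\lesssim\delta b^{r-2}(1+|\bw|)^{r-2}|\bw|^2$. Hence $\|R_3\|\lesssim\delta b^{r-2}$, which also bounds $(R_3,\bw)$. Next,
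\[
\partial_iR_3=[g'(y+\delta\bw)-g'(y)]\partial_i\bw+[g'(y+\delta\bw)-g'(y)-\delta g''(y)\bw]\partial_i\bar\bu .
\]
By \eqref{g}, $|R_3|+|\nabla R_3|\lesssim\delta b^{r-2}f_1f_2$, where
\[
f_1=(1+|\bw|)^{r-2}|\bw|,\qquad f_2=|\bw|+|\nabla\bw|+b^{-1}|\bw||\nabla\bar\bu| .
\]
By \eqref{trace} and Lemma \ref{apriori}, both $\sup_{x_2}\|f_1(\cdot,x_2)\|_{L^{2(r-1)}}$ and $\|f_2\|$ are $O(\|\bw\|_1)$. A Fourier coefficient in $x_1$ is bounded by the $L^1$ norm in $x_1$. Therefore
\[
\|R_3^{(0)}\|_1+\|R_3^{(1)}\|_1\lesssim\delta b^{r-2}\|\bw\|_1^2\lesssim\delta b^{r-2}\|\bv\| .
\]
Finally let $\frac1q=\frac12-\frac1{2(r-1)}$. Integration by parts, H\"older's inequality and the Gagliardo--Nirenberg inequality give
\begin{align*}
|(R_3,J\bh)|&\lesssim\delta b^{r-2}\|\bw\|_1^2\|\bh\|_{W^{1,q}}
\lesssim\delta b^{r-2}\|\bw\|_1\|\bh\|_1^{\frac{r-2}{r-1}}\|\bh\|_2^{\frac1{r-1}}\\
&\le\delta b^{\frac{r-2}2}\|\bw\|_1D_h^{1/2}\le\delta(D_v+D_h).\qedhere
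\end{align*}
\end{proof}

Take the mean of \eqref{resc} and use Lemma \ref{rem}. As long as $\bu\in\overline\K$, this gives
\begin{equation}\label{mean}
a'=-(\alpha_0+\nu)a-1+O(\delta b^r),\qquad\text{hence}\qquad
\frac{b'}b\ge-(\alpha_0+\nu)-\frac1{10}-O(\delta\omega).
\end{equation}

\subsection{The key differential inequality}
Put
\[
\eps=\frac{\theta}{12L^2},\qquad\Gamma=1+\alpha_0+(1+\eps)\nu\le2+2\nu .
\]

\begin{proposition}\label{diff}
There are $\theta,c_0>0$, depending only on $r$, such that the following holds for small $\delta$. If a solution of \eqref{resc} lies in $\overline\K$ on a time interval, then almost everywhere on that interval
\begin{equation}\label{key}
F'+2\Gamma F\ge c_0X .
\end{equation}
\end{proposition}

\begin{proof}
Let $\vartheta=\Phi'(E)=\min\{E/\theta,1\}$, and let $\chi$ be the indicator of $\{E_s>\delta b^2\}$. The function $F$ is absolutely continuous in time, and almost everywhere
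\[
F'=N'-\vartheta E_h'-\vartheta\chi\,(E_s-\delta b^2)' .
\]
Write $T_v=(\B(\bu),J\bv)$, $T_h=(\B(\bu),J\bh)$ and $T_s=(\B(\bu),J\bs)$.

\smallskip\noindent\textbf{Step 1:} \emph{Dissipative terms.}
Test \eqref{resc} with $J\bv$, and use \eqref{symbol} and \eqref{R}:
\[
\tfrac12N'+\Gamma N=\sum_j(\ell^2+j^2-1)\Big[\ell^2+j^2-1+\nu\Big(\frac{(r-1)j^2}{\ell^2+j^2}-\eps\Big)\Big]\|\bv_j\|^2+T_v+(R,J\bv).
\]
The coefficient for $j=0$ is $(1-\ell^2)(1-\ell^2+\eps\nu)$. For $j\ne0$ we have $(r-1)j^2/(\ell^2+j^2)\ge1\ge2\eps$. So, with an absolute constant $c_1>0$,
\begin{equation}\label{e1}
\tfrac12N'+\Gamma N\ge c_1\big(\|\bv\|_2^2+\eps\nu\|\bv\|_1^2\big)+T_v-O(\delta)D_v .
\end{equation}
Now test with $J\bh$ and use $(\A\bh,J\bh)=\|J\bh\|^2+E_h$. After decreasing $c_1$,
\begin{equation}\label{e2}
-\tfrac12E_h'\ge c_1\|\bh\|_2^2+(1+\alpha_0+\nu)E_h+T_h-O(\delta)(D_v+D_h).
\end{equation}
Testing with $J\bs$ gives
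\[
-\tfrac12E_s'\ge(4+\alpha_0+r\nu)E_s+T_s-O(\delta b^r)E_s^{1/2}.
\]
If $\chi=1$, then $b\le\delta^{-1/2}E_s^{1/2}$, so the last term is $O(\delta^{1/2}\omega)E_s$. In that case \eqref{mean} also gives $\delta bb'\ge-(1+\alpha_0+\nu)\delta b^2-O(\delta\omega)E_s$. For small $\delta$, both errors are absorbed by $(3+(r-1)\nu)E_s$, by \eqref{omega}. Thus
\begin{equation}\label{e3}
-\tfrac12\chi\,(E_s-\delta b^2)'\ge(1+\alpha_0+\nu)(E_s-\delta b^2)_++\chi T_s .
\end{equation}

\smallskip\noindent\textbf{Step 2:} \emph{The gain from $\Phi$.}
The difference $\vartheta E-\Phi(E)$ equals $\vartheta E/2$ if $E\le\theta$, and $\theta/2$ otherwise. Since $E\le3L^2$, it is at least $2\eps\vartheta E$ in both cases. Consequently
\[
(1+\alpha_0+\nu)\vartheta E-\Gamma\Phi(E)\ge\eps\nu\vartheta E\ge\eps\nu\vartheta E_h .
\]
Add \eqref{e1} to $\vartheta$ times the sum of \eqref{e2} and \eqref{e3}, and use \eqref{omega}. We obtain
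\begin{equation}\label{e4}
\tfrac12F'+\Gamma F\ge\tfrac{c_1}2\|\bv\|_2^2+(c\eps-O(\delta))(D_v+\vartheta D_h)+\mathcal T,
\end{equation}
where $\mathcal T=T_v+\vartheta T_h+\vartheta\chi T_s$.

\smallskip\noindent\textbf{Step 3:} \emph{Convective terms.}
Let $\bU=(\delta^{-1}a+\sigma\cos x_2)e_1$. Then $\B(\bU)=0$ and $J\bU^\circ=0$. Apply \eqref{euler} to $\bU+\tau\bv$ and take the coefficient of $\tau^2$. This gives
\[
(\B(\bU,\bv)+\B(\bv,\bU),J\bv)=0,
\]
and the same holds with $\bh$ in place of $\bv$. Put
\begin{gather*}
A_v=(\B(\bs,\bv)+\B(\bv,\bs),J\bv),\qquad A_h=(\B(\bs,\bh)+\B(\bh,\bs),J\bh),\\
A_w=(\B(\bw),J\bv)=(\B(\bv,\bh)+\B(\bh,\bv)+\B(\bh),J\bv).
\end{gather*}
Compare $x_1$-frequencies, and apply \eqref{euler} to $\bw$ and to $\bu$. We find $T_v=A_v+A_w$, $T_h=A_h-A_w$ and $T_s=-A_v-A_h$. Hence
\[
\mathcal T=(1-\vartheta\chi)A_v+\vartheta(1-\chi)A_h+(1-\vartheta)A_w .
\]
We estimate each term by \eqref{tri} when its coefficient is nonzero, recalling that $b^2\le\omega$.
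\begin{itemize}
\item If $\vartheta\chi\ne1$, then $E_s\le\theta+\delta b^2$. So $|A_v|\le C\theta^{1/2}\|\bv\|_2^2+C\delta^{1/2}D_v$.
\item If $\chi=0$, then $E_s\le\delta b^2$. So $|A_h|\le C\delta^{1/2}D_h$.
\item If $\vartheta\ne1$, then $E<\theta$ and $E^2\le2\theta X$. Hence $\|\bh\|_1\le C\theta^{1/2}$ and $\|\bh\|_1^2\le C\theta^{1/2}\|\bv\|$. So $|A_w|\le C\theta^{1/2}\|\bv\|_2^2$.
\end{itemize}
Altogether
\[
|\mathcal T|\le C\theta^{1/2}\|\bv\|_2^2+C\delta^{1/2}(D_v+\vartheta D_h),
\]
with an absolute constant $C$. Fix $\theta$ so that $C\theta^{1/2}\le c_1/4$. For small $\delta$, \eqref{e4} now gives \eqref{key} with $c_0=c_1/2$.
\end{proof}

\subsection{Invariance along every path}

\begin{proposition}\label{inv}
For a suitable $C_1$ and small $\delta$, a solution starting in $\K$ remains in $\K$ for every locally finite sequence of jumps. Moreover
\begin{equation}\label{lower}
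F(t_2)\ge F(t_1)\exp\Big(-2\int_{t_1}^{t_2}\Gamma\,\dd t\Big),\qquad0\le t_1\le t_2 .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1:} \emph{Jumps.}
A jump raises $a$ and $b$ by one and leaves $\bw$ unchanged. It raises $\|\bu^\circ\|$ by at most $S/\sqrt2+\delta^2\le S$. It raises $E_s$ by at most $2\delta^2E_s^{1/2}+\delta^4\le C\delta^2Sb$, while $\delta b^2$ grows by $\delta(2b+1)$. So for small $\delta$ a jump does not decrease $F$, and it maps $\K$ into $\K$.

\smallskip\noindent\textbf{Step 2:} \emph{The flow between jumps.}
Suppose that a solution of \eqref{resc} has a first exit time from $\K$. At that time it lies in $\overline\K$, and $F>0$ by \eqref{key}. So one of the other inequalities in \eqref{K} becomes an equality. The functions $a$, $\|\bw\|^2$ and $\|\bu^\circ\|^2$ are $C^1$ in time, since their derivatives are continuous functions of $\bu\in\VV$. It suffices to show that the relevant derivative points strictly inwards.

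\emph{Case I: $a=-2$.} By \eqref{mean}, $a'\ge2^r-1-O(\delta)>0$.

\emph{Case II: $\|\bw\|=L$.} Then $Sb\ge L$, so $b\ge C_1S\ge24$ and $\nu\ge b^2/4\ge C_1Sb/4$. We have $(\B(\bu),\bw)=(\B(\bw,\bar\bu^\circ),\bw)$. By \eqref{tri} and Lemmas \ref{apriori} and \ref{rem},
\[
\tfrac12(\|\bw\|^2)'\le\big(-\nu+CSb+O(\delta\omega)\big)L^2,
\]
with $C$ independent of $C_1$. Fix $C_1\ge8C$. Then $CSb\le\nu/2$, and the right side is negative for small $\delta$.

\emph{Case III: $\|\bu^\circ\|=Sb$.} Test \eqref{resc} with $\bu^\circ$. The convective term vanishes, and $\|\nabla\bu\|^2\ge\ell^2\|\bu^\circ\|^2$. Also $\|u_1^\circ\|^2\ge\|\bu^\circ\|^2-L^2$, because $u_2=w_2$. The force contributes at most $S\|\bu^\circ\|\le\frac1{10}\|\bu^\circ\|^2$. Together with \eqref{mean}, this gives
\[
\Big(\log\frac{\|\bu^\circ\|}b\Big)'\le-\frac9{25}+\frac15-(r-1)\nu\Big(1-\frac{L^2}{S^2b^2}\Big)_++O(\delta\omega).
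\]
If $Sb\le2L$, then $\omega\lesssim1$. If $Sb\ge2L$, the third term is at most $-\nu$, and \eqref{omega} applies. In both cases the right side is negative for small $\delta$.

This proves invariance. Inequality \eqref{lower} follows from \eqref{key} and Step 1.
\end{proof}

\section{Non-uniqueness of invariant measures: Main result}\label{s5}

For $0<\rho\le1$ consider the rescaled solution with
\begin{equation}\label{data}
\bu(0)=\rho\cos(\ell x_1)\,e_2 .
\end{equation}
This field has the required symmetry and lies in $\K$, with $F(0)=(1-\ell^2)\rho^2/2\ge\rho^2/4$.

For small $\delta$, \eqref{mean} implies $b'\le C-cb^r$ between jumps. By comparison with this differential equation,
\begin{equation}\label{down}
b(t)\le C\quad\text{if $t\ge1$ and there is no jump in }(t-1,t].
\end{equation}
Integrating the same inequality shows that $c\int_0^Tb^r\dd t$ is at most $12+CT$ plus the number of jumps in $(0,T]$. Hence
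\begin{equation}\label{avg}
\mathbb E\int_0^T\Gamma\,\dd t\le C(1+T).
\end{equation}
The average loss allowed by \eqref{lower} is therefore bounded independently of $S$. We next find a gain that grows with $S$.

\subsection{Growth between jumps}

\begin{lemma}\label{gain}
There are $T_0,S_0,c_2>0$, depending only on $r$, with the following property. For every $S\ge S_0$ there is $X_0=X_0(r,S)>0$ such that, for small $\delta$,
\[
F(t+T_0)\ge c_2S\,F(t)
\]
whenever $t\ge1$, $X(t)\le X_0$ and there is no jump in $(t-1,t+T_0]$.
\end{lemma}

\begin{proof}
By \eqref{down}, on $[t,t+T_0]$ we have $b\le C$, $\Gamma\le C$ and $|\sigma|\le CS$. As long as $X\le1$, Lemma \ref{apriori} gives
\begin{equation}\label{small}
\|\bs\|_1+\|\bw\|_1\le C,\qquad\|\bv\|_1+\|\bh\|_1^2\le C\sqrt X .
\end{equation}
These constants do not depend on $T_0$.

\smallskip\noindent\textbf{Step 1:} \emph{The low modes.}
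Let $\zeta_j$ be the Fourier coefficient of $\partial_1u_2-\partial_2u_1$ at $(\ell,j)$, and put $d_j=1-(\ell^2+j^2)^{-1}$. Then
\[
X=2\ell^{-2}|\zeta_0|^2,\qquad N=-2\sum_jd_j|\zeta_j|^2,\qquad d_0<-1,\qquad0<d_j<1\quad(j\ne0).
\]
If $\zeta$ is the vorticity of $\bv$, then the curl of $\B(\bU,\bv)+\B(\bv,\bU)$ is
$\delta^{-1}a\,\partial_1\zeta+\sigma\cos x_2\,\partial_1(1+\Delta^{-1})\zeta$. Thus, for $|j|\le1$ and while $X\le1$,
\begin{equation}\label{chain}
\zeta_j'=-\frac{i\ell a}\delta\zeta_j-\frac{i\ell\sigma}2(d_{j-1}\zeta_{j-1}+d_{j+1}\zeta_{j+1})+\mathcal E_j,\qquad|\mathcal E_j|\le C\sqrt X .
\end{equation}
The error $\mathcal E_j$ contains the linear damping, the remainder $R^{(1)}$, and the other convective terms. By \eqref{tri}, the last are at most $C(\|\bs\|_1\|\bv\|_1+\|\bv\|_1\|\bh\|_1+\|\bh\|_1^2)$. The bound on $\mathcal E_j$ then follows, for small $\delta$, from \eqref{small} and Lemma \ref{rem}.

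In particular $X'\le CSX$ while $X\le1$. With $X_0=\frac12e^{-CST_0}$, we get $X\le1$ on all of $[t,t+T_0]$.

\smallskip\noindent\textbf{Step 2:} \emph{The compensator builds a strong shear.}
Test \eqref{resc} with $2\cos x_2\,e_1$. By \eqref{small} and Lemma \ref{rem},
\[
\sigma'\le-(1+\alpha_0+r\nu)\sigma-S+C .
\]
The rate in parentheses lies between $1$ and a constant depending only on $r$. Choose $S_0\ge4$ so that $-S+C\le-S/2$ for $S\ge S_0$. Variation of constants gives $\sigma(t+\tau)\le CSe^{-\tau}-cS$ for $1\le\tau\le T_0$. We can therefore fix $T_0\ge2$, depending only on $r$, so that
\[
\sigma\le-cS\quad\text{on }\mathcal I=[t+T_0-1,t+T_0].
\]

\smallskip\noindent\textbf{Step 3:} \emph{Instability.}
Let $I=\operatorname{Im}\big(\overline{\zeta_0}(\zeta_1+\zeta_{-1})\big)$, so that $|I|\le CX$. When we differentiate $I$ using \eqref{chain}, the terms containing $a/\delta$ cancel. We obtain
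\[
I'\le\frac{\ell\sigma}2\Big[d_1|\zeta_1+\zeta_{-1}|^2+2|d_0||\zeta_0|^2-d_2\operatorname{Re}\big(\overline{\zeta_0}(\zeta_2+\zeta_{-2})\big)\Big]+CX .
\]
Since $N\ge0$, we have $d_2(|\zeta_2|^2+|\zeta_{-2}|^2)\le|d_0||\zeta_0|^2$. As $d_2<|d_0|$, it follows that $d_2|\zeta_2+\zeta_{-2}|\le\sqrt2|d_0||\zeta_0|$. So the bracket is at least $(2-\sqrt2)|d_0||\zeta_0|^2\ge cX$. Hence $I'\le-cSX+CX$ on $\mathcal I$.

Multiply by $\varpi(\tau)=\sin^2(\pi(\tau-t-T_0))$, which vanishes at the endpoints of $\mathcal I$, and integrate by parts:
\[
cS\int_{\mathcal I}\varpi X\,\dd\tau\le C\int_{\mathcal I}X\,\dd\tau .
\]
By \eqref{lower}, $X\ge F\ge cF(t)$ on $\mathcal I$. So $\int_{\mathcal I}X\,\dd\tau\ge cSF(t)$. Finally, \eqref{key} gives $F(t+T_0)\ge c\int_{\mathcal I}X\,\dd\tau$.
\end{proof}

\begin{proposition}\label{persist}
There are $S,\delta_0,X_0>0$, $p_0\in(0,1)$ and $K_0\ge1$, depending only on $r$, such that the following holds. If $\delta\le\delta_0$ and $\alpha_0\le1$, the solution with initial value \eqref{data} satisfies $X\le L^2$ at all times, and
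\begin{equation}\label{occ}
\int_0^T\mathbb P\big(X(t)>X_0\big)\,\dd t\ge p_0T-K_0\Big(1+\log\frac1\rho\Big),\qquad T\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $S\ge S_0$ with $c_2S>1$, and let $\delta$ be small. For $t\ge1$ let $\Omega_t$ be the event that $X(t)\le X_0$ and there is no jump in $(t-1,t+T_0]$. With $2p_0=e^{-T_0-1}$,
\[
\mathbb P(\Omega_t)\ge2p_0-\mathbb P(X(t)>X_0).
\]
By \eqref{lower} and Lemma \ref{gain},
\[
\log F(t+T_0)-\log F(t)\ge\mathbf 1_{\Omega_t}\log(c_2S)-2\int_t^{t+T_0}\Gamma\,\dd\tau .
\]
Integrate over $1\le t\le T$. By $F\le L^2$ and \eqref{lower}, the left side gives
\[
\int_T^{T+T_0}\log F\,\dd t-\int_1^{1+T_0}\log F\,\dd t\le T_0\log\frac{L^2}{F(0)}+2T_0\int_0^{1+T_0}\Gamma\,\dd t .
\]
Take expectations and use \eqref{avg}:
\[
\log(c_2S)\Big(2p_0(T-1)-\int_0^T\mathbb P(X(t)>X_0)\,\dd t\Big)\le T_0\log\frac{4L^2}{\rho^2}+C_3T .
\]
The constants $p_0,c_2,C_3$ do not depend on $S$. Fix $S$ so that $p_0\log(c_2S)\ge C_3$. This fixes $L$, $\eps$ and $X_0$. Then fix $\delta_0\le1$ so that the finitely many smallness requirements above are met. The last display gives \eqref{occ}.
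\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Let $d=2$ and $r\ge3$, or $d=3$ and $r>3$. There are $S,\delta_0,K>0$, depending only on $r$, with the following property. Let $n\ge10$ be an integer and $k=2\pi n$. Assume that
\begin{equation}\label{window}
\alpha\le\mu k^2,\qquad\beta\mu^{r-2}k^{r-3}\le\delta_0^{\,r-1},
\end{equation}
and that the noise satisfies Hypothesis \ref{noise}. Then:
\begin{enumerate}
\item[(i)] The semigroup $\{\mathtt P_t\}$ has at least $\lfloor n/10\rfloor+1$ ergodic invariant probability measures.
\item[(ii)] There are trigonometric polynomials $\by_*,\by_1,\by_2\in\HH$ such that the function
$f(\by)=2-\cos(\by,\by_1)-\cos(\by,\by_2)$ satisfies, for every $\kappa>0$,
\[
\inf_{0<\rho\le1}\ \frac{\mathcal R_\kappa f(\rho\by_*)-\mathcal R_\kappa f(0)}{\rho^{K\kappa/(\mu k^2)}}>0 .
\]
In particular, $\mathcal R_\kappa f$ is not $\gamma$-H\"older continuous at $0$ if $\gamma>K\kappa/(\mu k^2)$.
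\end{enumerate}
\end{theorem}

\begin{proof}
Take $S$ and $\delta_0$ from Proposition \ref{persist}. Condition \eqref{window} says that $\alpha_0\le1$ and $\delta\le\delta_0$.

\smallskip\noindent\textbf{Step 1:} \emph{Proof of (i).}
The interval $[3n/5,7n/10]$ contains at least $\lfloor n/10\rfloor$ integers $m$. For each of them, let $X_m(\by)$ be $(\mu k)^{-2}$ times the squared norm of the part of $\by$ with wave vectors $\pm2\pi me_1$. This function is continuous on $\HH$, and on $\HH_m$ it equals $X$.

Start \eqref{scbf} from $\by_*=\mu k\cos(2\pi mx_1)e_2$. By \eqref{energy}, the time averages of the laws of the solution are tight. By the Krylov--Bogoliubov theorem \cite{DZ}, a limit point is invariant. It is carried by the closed space $\HH_m$. By \eqref{occ}, it gives mass at least $p_0$ to the closed set $\{X_m\ge X_0\}$. Hence one of its ergodic components $\eta_m$ satisfies
\[
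\eta_m(\HH_m)=1,\qquad\eta_m(X_m>0)>0 .
\]
If $m'\ne m$ is another integer in the interval, then $m'$ does not divide $m$. So $X_m$ vanishes on $\HH_{m'}$, and $\eta_m\ne\eta_{m'}$.

The solution starting from $0$ stays in the closed space of shear flows $U(x_2)e_1$. The same argument gives an ergodic measure on this space. Every $X_m$ vanishes there, so this measure differs from all the $\eta_m$.

\smallskip\noindent\textbf{Step 2:} \emph{Proof of (ii).}
Fix one such $m$, keep $\by_*$, and put
\[
\by_1=(\mu kL)^{-1}\cos(2\pi mx_1)e_2,\qquad\by_2=(\mu kL)^{-1}\sin(2\pi mx_1)e_2 .
\]
Then $f\ge0$, and $f$ vanishes on the shear flows $U(x_2)e_1$. So $\mathcal R_\kappa f(0)=0$. Along the solution starting from $\rho\by_*$,
\[
(\bY,\by_1)^2+(\bY,\by_2)^2=\frac{X}{2L^2}\le\frac12 .
\]
Since $1-\cos x\ge x^2/4$ for $|x|\le1$, we get $f(\bY)\ge X/(8L^2)$.

Let $K=2K_0/p_0$ and $T=K(1+\log\frac1\rho)$. Then the right side of \eqref{occ} is at least one. Returning to the original time variable, we find
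\[
\mathcal R_\kappa f(\rho\by_*)\ge\frac{X_0}{8L^2\mu k^2}\,e^{-\kappa T/(\mu k^2)}=\frac{X_0}{8L^2\mu k^2}\Big(\frac\rho e\Big)^{K\kappa/(\mu k^2)} .\qedhere
\]
\end{proof}

\subsection{Some consequences of Theorem \ref{main}}

\begin{corollary}[Supercritical absorption]\label{super}
Let $r>3$ and $d\in\{2,3\}$. There is $c_*=c_*(r)>0$ with the following property. If $\alpha+\mu\le c_*\varrho$, then for a suitable $n$, with $S$ as in Theorem \ref{main}, and for every noise satisfying Hypothesis \ref{noise}:
\begin{enumerate}
\item[(i)] there are at least $\max\{2,c_*\sqrt{\varrho/\mu}\}$ ergodic invariant measures;
\item[(ii)] for the function $f$ of Theorem \ref{main} and $0<\gamma\le1$, the resolvent $\mathcal R_\kappa f$ is not $\gamma$-H\"older continuous if $0<\kappa<c_*\gamma\varrho$.
\end{enumerate}
On the other hand, if $\kappa>\gamma\varrho$, then $\mathcal R_\kappa$ maps every bounded Lipschitz function to a $\gamma$-H\"older function.
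\end{corollary}

\begin{proof}
By the formula for $\varrho$ in \eqref{cond}, the second inequality in \eqref{window} is equivalent to $\mu k^2\le c_4\varrho$, where $c_4$ depends only on $r$. Let $n$ be the largest integer for which it holds. If $c_*\le c_4/(400\pi^2)$, then $n\ge10$. Maximality then gives $\mu k^2\ge c_4\varrho/4\ge\alpha$. So Theorem \ref{main} applies, and
\[
\frac n{10}\ge\frac1{40\pi}\sqrt{\frac{c_4\varrho}\mu},\qquad\frac{K\kappa}{\mu k^2}\le\frac{4K\kappa}{c_4\varrho}.
\]
Decreasing $c_*$ gives (i) and (ii). A bounded Lipschitz function is globally $\gamma$-H\"older, so the last assertion follows from \eqref{lip}.
\end{proof}

Let $\alpha_c$ be the least nonnegative number such that, for all $\alpha>\alpha_c$, the invariant measure is unique for every noise admitted in \cite{GM}. Combining \cite[Theorem 4.2]{GM} with Corollary \ref{super} gives, for $r>3$,
\[
c_*\varrho-\mu\le\alpha_c\le\varrho .
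\]
Thus $\alpha_c$ is comparable to $\mu^{-\frac{r-1}{r-3}}\beta^{-\frac2{r-3}}$ whenever $\varrho\ge2\mu/c_*$.

\begin{corollary}[Critical absorption]
Let $r=3$ and $d=2$. There is an absolute constant $c_*>0$ such that the following holds if $\beta\mu\le c_*$. Given $\alpha,\kappa>0$, $\gamma\in(0,1]$ and $j\in\mathbb N$, there is a noise, consisting of one compensated Poisson process times a trigonometric polynomial, for which \eqref{scbf} has at least $j$ ergodic invariant measures. For the same noise, $\mathcal R_\kappa f$ fails to be $\gamma$-H\"older for some function $f$ of the form in Theorem \ref{main}.
\end{corollary}

\begin{proof}
For $r=3$ the second inequality in \eqref{window} reads $\beta\mu\le\delta_0^2$, and does not involve $n$. Take $\phi_z=0$ and $n$ large.
\end{proof}

\begin{remark}
The rate in \eqref{lip} also has the right order in the regime of Corollary \ref{super}, even after taking expectations. Suppose that, for the noise of that corollary, there are $C'>0$ and $\Lambda\ge0$ with
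\[
\mathbb E\|\bY(t,\by)-\bY(t,0)\|\le C'e^{\Lambda t}\|\by\|\qquad\text{for all }t\ge0,\ \by\in\HH .
\]
Then $\mathcal R_\kappa f$ is Lipschitz at $0$ for every $\kappa>\Lambda$. Theorem \ref{main}(ii) forces $\Lambda\ge\mu k^2/K\ge c_*\varrho$.
\end{remark}

\end{document}
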